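# Universal Feature Screening for Multi-Classified Response Data: The Sample Size Needed to Match Every Label-Invariant Index under a Bounded Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual model-free screening indexes for categorical data, such as the weighted Jensen-Shannon divergence and the information gain, do not change when categories or classes are renamed. Suppose that some such index, chosen with knowledge of the distribution, retains a covariate using $n$ observations at false selection probability $e^{-t}$. This paper determines how many observations a single procedure needs in order to retain every such covariate. The response has at most $R$ classes, and its joint law with the covariate is assumed to be at most a constant $B\ge2$ times the product of the marginals. For $1\le t\le n/\log^3n$, the answer is, up to logarithmic factors,

$$n\left\{\frac{n^{1/3}\min(R,n^{1/3})}{t}+\min\left(R,\sqrt{nt}\right)\right\}^{1/2}.$$

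The number of categories and both marginal distributions are arbitrary. For unrestricted $R$ and $t=n^\delta$, which corresponds to about $\exp(n^\delta)$ covariates, the exponent of $n$ is $\max(4/3-\delta/2,\ 5/4+\delta/4)$. It falls from $4/3$ to $23/18$ and then rises toward $3/2$. The procedure that attains the bound is not computationally efficient.

## Keywords

Ultra-High-Dimensional, Multi-Classified, Model-Free, Feature Screening, Competitive Testing

## 1. Introduction

Genetic and text data often combine a response with many classes and a number $P$ of categorical covariates so large that $\log P$ is a power of the sample size. Fan and Lv [1] introduced sure independence screening (SIS), which ranks the covariates by a marginal index and keeps the leading ones. For categorical data, Huang *et al.* [2] used Pearson's chi-square statistic, and Ni and Fang [3] used the information gain. Jiang and Deng [4] used a weighted Jensen-Shannon divergence, with and without an adjustment for the number of categories. All of these indexes have the sure screening property, and they are compared by simulation. This leaves open whether one method can do as well as every possible index, and at what cost, when classes and categories are numerous.

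Minimax theory addresses a different question. Diakonikolas *et al.* [5] and Seyfried *et al.* [6] found the worst-case sample size for testing independence when a distance and a table size are fixed in advance.

The closest earlier work is the competitive testing of Acharya *et al.* [7] [8], whose formulation is adopted here. For two samples, they showed that $\tilde O(n^{3/2})$ observations suffice to match every label-invariant test that uses $n$, and that $\tilde\Omega(n^{7/6})$ are necessary. Blanc *et al.* [9] showed that a polylogarithmic factor suffices for testing uniformity. Han and Niles-Weed [10] bounded divergences for the permutation mixtures that arise in such problems. These works involve one hidden permutation. With a multi-classified response, both the rows and the columns of a possibly very sparse table are permuted.

This paper solves the multi-class problem, up to logarithmic factors, under a bound on the ratio of the joint law to the product of its marginals. The sample size must be multiplied by

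$$\kappa=\kappa(n,t,R)=\left\{\frac{n^{1/3}\min(R,n^{1/3})}{t}+\min\left(R,\sqrt{nt}\right)\right\}^{1/2}.\tag{1}$$

The first term arises because about $n^{1/3}$ labels can be recognized by their frequencies, as observed in [8] and in the work of Han and Shiragur [11]. For two classes and fixed $t$, it gives the exponent $7/6$ of the lower bound in [8].

The second term matters only when there are many classes. A tailored index can search over relabelings for a pattern carried by a small fraction of the categories. As $t$ grows, larger patterns can hide from a global chi-square test. Consequently, the cost of a universal method is not monotone in the dimension.

The upper bound uses moments of the overlap between a table and its relabelings, as in the low-degree method [12]. It converts these moments into a test whose cost is governed by the number of orbits. The lower bounds adapt the paired perturbations of Paninski [13], the frequency ordering of [8], and the sparse mixtures of Baraud [14].

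Section 2 defines the benchmark and the procedure, called orbit-norm screening (ON-SIS). Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2. Method

### 2.1. Basic Assumption

The data are $N$ independent copies of $(X_1,\dots,X_P,Y)$. Each variable takes finitely many integer values. The response has at most $R\ge2$ classes, and $R=\infty$ means that no bound is imposed. The set of important covariates is

$$D=\{j:X_j\text{ is not independent of }Y\}.$$

For one covariate $X$, let $F$ be the law of $(X,Y)$, let $q$ and $p$ be its marginals, and put

$$F_0=q\otimes p,\qquad h_{ir}=\frac{F_{ir}}{q_ip_r}-1.$$

Categories are the rows of a table, and classes are its columns. When categories or classes are merged, $h$ is defined by the same formula for the merged variables. Logarithms are natural.

### 2.2. Label-Invariant Indexes

The weighted Jensen-Shannon divergence of [4] is

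$$\sum_rp_r\,JS(F_{X\mid Y=r}\,\|\,q)=JS(F\,\|\,F_0).$$

Its sample version is unchanged by any renaming of the categories and any renaming of the classes. The same holds for its adjusted version and for the indexes of [2] [3]. A possibly randomized test with this property is called *label-invariant*.

**Definition.** The law $F$ is *$(n,t)$-detectable* if some label-invariant test based on $n$ observations rejects with probability at least $2/3$ under $F$ and at most $e^{-t}$ under $F_0$. The test may depend on $F$.

The definition also covers ranking rules. Suppose that a label-invariant index compares $X$ with $P-1$ independent noise covariates of law $q$, breaking ties at random. If it places $X$ among the top $s$ with probability at least $2/3$, then $F$ is $(n,\log(P/s))$-detectable, because a test can simulate the noise covariates.

### 2.3. Orbit Norm

Let a finite group $G$ act orthogonally on a Euclidean space $V$, and let $g$ be uniform on $G$. For even $d$, let $\Pi$ be the orthogonal projection of $V^{\otimes d}$ onto the symmetric $G$-invariant tensors. Define

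$$\|a\|_{(d)}=\left(\mathbb E\langle a,ga\rangle^d\right)^{1/(2d)}=\|\Pi a^{\otimes d}\|^{1/d}.\tag{2}$$

Below, $V$ consists of tables whose rows and columns are partitioned into *groups*. Unless stated otherwise, $G$ consists of all permutations of rows and of columns within their groups. A *block* is the product of a row group and a column group.

### 2.4. Grouping and Reweighting

The procedure is given $n$, $t$, $R$ and a number $B\ge2$. For a large absolute integer $C_0$, put

$$\ell=\lceil B\log n\rceil,\qquad \eta=\ell^{-12},\qquad \Lambda=\ell^{C_0},\qquad \tau=2\Lambda\lceil t\rceil,$$

$$\nu=500\Lambda n,\qquad \nu'=2\ell^2\nu,\qquad \bar\kappa=\kappa(\nu,\tau,R),\qquad \lambda_i=\nu q_i.$$

A sample of size $y$ will mean a fresh sample with a Poisson($y$) number of observations. The categories are processed with pilot samples as follows.

1. A category is *frequent* if it occurs at least $\ell^2$ times in a sample of size $4\ell^2\nu/\eta$. Otherwise it is *rare*.
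2. For frequent $i$, let $M_i$ be its count in a sample of size $4\nu$. Let $\Delta(M)$ be the largest power of two not exceeding $\max(1,\sqrt M/\ell)$. Draw $\theta_i$ from $\mathrm{Bin}(M_i,1/2)$ conditioned to be a multiple of $\Delta(M_i)$. The *weight* of $i$ is $\hat w_i=\theta_i$. Categories of equal weight form a group.
3. For $1\le k\le\ell^2$, *pool $k$* consists of the rare categories that occur $k-1$ times in a sample of size $\nu/\eta$. Its weight is its total count in a further sample of size $\nu$. Each pool is treated as one merged category and forms a group by itself.

The *size* of a frequent category is $\max(1,\theta_i)$. Rare categories and pools have size 1. The frequent categories and pools of positive weight are called *units*.

The classes are processed in the same way, with $\nu'$ in place of $\nu$, and their quantities carry a prime. The *working table* has the units as its rows and columns.

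Unknown marginal probabilities are replaced by the known weights through inverse sampling. Attach the arrival times of a unit-rate Poisson process to further observations. The gaps between occurrences of a unit $I$ are independent exponential variables of rate $q_I$, independently over units. Given a new observation in $I$, take the next unused gap $E$ and keep the observation with probability $\min\{1,E\hat w_I/(\Lambda\nu)\}$. Observations outside the units are discarded. This replaces $q_I$ by

$$\frac{\hat w_I}{\Lambda\nu}\left[1-\exp(-\Lambda\nu q_I/\hat w_I)\right].\tag{3}$$

Reweighting can be applied to the rows, the columns, both, or neither. For a cell, put $\gamma=ww'/\nu'$, where $w=\hat w_I$ if the rows are reweighted and $w=\lambda_i$ otherwise, and similarly for $w'$.

A sample of size at most $\Lambda^3\nu\bar\kappa$ then yields independent Poisson counts with means $\Lambda\bar\kappa\,\epsilon\gamma(1+h)$. Here $\epsilon\in[0,1]$ is the product of the brackets in (3) over the reweighted sides. Pairing covariate values and responses from different observations yields a second, independent table with means $\Lambda\bar\kappa\,\epsilon\gamma$.

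The difference of the two tables, divided by $\Lambda\bar\kappa$, is called a *contrast*. Its entries are independent and have means $\epsilon\gamma h$. If $1+h\le B$, their variances are at most $2B\gamma/(\Lambda\bar\kappa)$. Under independence they are symmetric about zero.

### 2.5. ON-SIS

*Sparse* cells are defined in two cases.

- **Case I:** $R>\sqrt{\nu\tau}$. A cell is sparse if the product of its two sizes is at most $\sqrt{\nu/\tau}$.
- **Case II:** $R\le\sqrt{\nu\tau}$. A cell is sparse if its column is rare or a pool, and its row has size at most $\nu/\tau$.

In both cases, a cell whose row and column are both rare is sparse. Let $\mathsf S$ be the orthogonal projection that centers the rows and columns of each sparse block and sets all other blocks to zero.

**Test A.** Let $V$ be the range of $1-\mathsf S$ on the working table. Reweight both sides, and split the observations of a contrast at random to form $2d$ independent contrasts, rescaled to have the original mean. Divide each entrywise by $\sqrt\gamma$, apply $1-\mathsf S$, and add independent $N(0,\sigma^2\mathrm{Id}_V)$ noise, where $\sigma^2=4Bd/(\Lambda\bar\kappa)$. Call the results $Z_1,\dots,Z_{2d}$. Reject if

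$$\left|\left\langle\Pi(Z_1\otimes\cdots\otimes Z_d),\ Z_{d+1}\otimes\cdots\otimes Z_{2d}\right\rangle\right|>(2e\sigma^2)^d\sqrt{\operatorname{rank}\Pi}.\tag{4}$$

Run this test for each $d\in\{\tau,2\tau,4\tau,\dots\}$ with $d\le\sqrt{\nu\tau}$. Run it once more with $d=\tau$ and the trivial group.

The other two tests are self-normalized, as in Efron [15]. They use disjoint sets of cells $\beta$, called bins, and coefficients $c_\beta>0$. Take $2\Lambda$ independent contrasts with bin totals $\xi_\beta^{(j)}$, and put $U_{\beta j}=c_\beta\xi_\beta^{(2j-1)}\xi_\beta^{(2j)}$. Reject if

$$\sum_{\beta,j}U_{\beta j}>\Big(2\tau\sum_{\beta,j}U_{\beta j}^2\Big)^{1/2}.\tag{5}$$

**Test B.** Use (5) without reweighting. The bins are the sparse cells of the original table, and $c_\beta=1$.

**Test C.** Reweight only the columns, and divide the column units into *parts*. Each column group that forms sparse cells with rare rows is one part, and every other column unit is a part by itself. Let $\hat W_J$ be the total weight of part $J$. For each row pool, use (5) with the bins $\{i\}\times J$, where $i$ ranges over the categories in the pool, and with coefficients $\nu'/\hat W_J$. Do the same with rows and columns interchanged.

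One *round* consists of the pilot samples and Tests A, B and C. A round stops without rejection if it would use more than $\Lambda^4\nu\bar\kappa$ observations. ON-SIS runs $\ell^2$ independent rounds and retains the covariate if any test rejects. The set of retained covariates is $\hat D$.

## 3. Theoretical Properties

Two conditions are used.

**Condition 1 (C1).** $F_{ir}\le Bq_ip_r$ for all $i$ and $r$.

**Condition 2 (C2).** $1\le t\le n/\log^3n$, and $n$ exceeds an absolute constant.

Condition (C1) places no restriction on either marginal. It always holds with $B=\max(2,1/\min_rp_r)$. It also follows, with $B=\max(2,c_2/c_1)$, from the condition $c_1\le\Pr(X=i\mid Y=r)\le c_2$ of [4]. Condition (C2) allows $\log P=n^\delta$ for every $\delta<1$.

### The Sufficient and Necessary Sample Size

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds under (C2) when $N\ge n\kappa(B\log n)^C$.

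(a) ON-SIS retains a covariate that is independent of $Y$ with probability at most $n^{-10t}$.

(b) ON-SIS retains an $(n,t)$-detectable covariate that satisfies (C1) with probability at least $1-n^{-10}$.

**Theorem 3.2.** Under (C2), there is a finite family $\mathcal F$ of laws with common marginals $q,p$ and at most $R$ classes, all satisfying (C1) with $B=2$, such that the following holds.

(a) Every $F\in\mathcal F$ is $(n,t)$-detectable, by a test that has level $e^{-t}$ under every independent law.

(b) If $N\le n\kappa/\log^3n$, every test with $N$ observations and level $e^{-t}$ at $q\otimes p$ has power less than $2/3$ at some $F\in\mathcal F$.

The next theorem translates these bounds into sure screening. The dependence among the covariates is arbitrary.

**Theorem 3.3.** Let $1\le s\le n$ and $t=\log(P/s)$, and assume (C2). Let $D_n$ be the set of $(n,t)$-detectable covariates that satisfy (C1).

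(a) If $N\ge n\kappa(B\log n)^C$, then

$$\Pr(D_n\subseteq\hat D\subseteq D)\ge1-n^{-8}-|D_n|n^{-10}.$$

(b) Let $N\le n\kappa/\log^3n$, and consider any rule, marginal or not, that retains at most $s$ covariates. There is a joint law with exactly one important covariate such that this covariate belongs to $D_n$ and is missed with probability greater than $1/3$.

For fixed $B$, the two bounds agree up to logarithmic factors. They give the same exponent of $n$ whenever $B=n^{o(1)}$. Table 1 lists some values.

**Table 1.** The exponent of $n$ in the required sample size, for $t=n^\delta$ and fixed $B$.

| Classes | $\delta=0$ | $\delta=1/9$ | $\delta=1/3$ | $\delta\to1$ |
|---|---|---|---|---|
| $R$ fixed | 7/6 | 10/9 | 1 | 1 |
| $R=n^{1/3}$ | 4/3 | 23/18 | 7/6 | 7/6 |
| $R$ unrestricted | 4/3 | 23/18 | 4/3 | 3/2 |

## 4. Conclusion

Under a bounded density ratio, matching every label-invariant screening index multiplies the sample size by the factor (1), up to logarithms. With a fixed number of classes, this factor is bounded once $t\ge n^{1/3}$. With an unrestricted number of classes, it is at least $n^{5/18}$ throughout the range of (C2). No choice of divergence and no adjustment for the number of categories can avoid this loss.

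The lower bound remains valid if (C1) is dropped. The upper bound has not been proved without (C1). Test A is also computationally expensive and its logarithmic factors are large, so ON-SIS establishes the statistical limit and is not a practical algorithm. Whether a polynomial-time method can attain (1) is left open.

## Appendix

The letters $C,c$ denote positive absolute constants. The notation $x\preceq y$ means $x\le\ell^Cy$, where $C$ does not depend on $C_0$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $F,B,t,R$. Since $\log\nu\le2\ell$ for large $n$, a union of $\nu^C$ events of probability $e^{-c\ell^2}$ each has probability $o(1)$.

Eight lemmas precede the proof of Theorem 3.1.

**Lemma 1.** (a) The function $\|a\|_{(d)}$ satisfies the triangle inequality, is nondecreasing in $d$, and is at most the Euclidean norm $\|a\|$. If a linear map $A$ commutes with the group action, then $\|Aa\|_{(d)}\le\|A\|_{\rm op}\|a\|_{(d)}$.

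(b) Consider a Poisson table with $G$-invariant null means $\gamma$ and alternative means $\gamma(1+h)$, and put $a=\sqrt\gamma\,h$. Suppose that $\|a\|_{(d)}^2\le d/20$ for all $d\in\{\tau,2\tau,4\tau,\dots\}$. Then every $G$-invariant test satisfies $(\text{power})^2\le e^\tau\cdot\text{level}$.

*Proof.* (a) By the Cauchy-Schwarz inequality,

$$\mathbb E\langle a,gb\rangle^d=\langle\Pi a^{\otimes d},\Pi b^{\otimes d}\rangle\le\|a\|_{(d)}^d\|b\|_{(d)}^d.$$

Minkowski's inequality, applied to the four terms of $\langle a+b,g(a+b)\rangle$, gives the triangle inequality. The other claims follow from (2) and the identity $\Pi(Aa)^{\otimes d}=A^{\otimes d}\Pi a^{\otimes d}$.

(b) The power of an invariant test is unchanged when the alternative is averaged over $G$. The averaged likelihood ratio has null second moment $\mathbb Ee^\Omega$, where $\Omega=\langle a,ga\rangle$. For every even $d$, the $L^d$ norm of $\Omega$ is at most $\max(d,\tau)/10$. Hence

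$$\mathbb Ee^\Omega\le2\sum_{d\text{ even}}\frac{\mathbb E\Omega^d}{d!}\le2e^{\tau/10}+2\le e^\tau.$$

The Cauchy-Schwarz inequality completes the proof. ∎

**Lemma 2.** (a) If all row and column sums of $a$ vanish in every block, then

$$\|a\|_{(d)}^2\le Cd\Big(\sum_{i,r}a_{ir}^4\Big)^{1/2}.$$

(b) If $a$ is supported on one group of $L$ rows $a_i$, and $\sum_ia_i=0$, then

$$\|a\|_{(d)}^2\le C\sqrt{d/L}\,\|a\|^2+Cd\max_i\|a_i\|^2.$$*Proof.* Pair the members of each group at random, leaving one member fixed if their number is odd. Let $\iota$ swap the members of each pair. If $f$ sums to zero on a group, then $\mathbb E(f-f\circ\iota)=\alpha f$, where $\alpha\ge1$ depends only on the cardinality of the group. By convexity of the orbit norm, it therefore suffices to treat tables that are antisymmetric under fixed pairings. In (a), both rows and columns are paired. In (b), only rows are paired. The right-hand sides increase by at most a constant factor.

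For such a table, swapping one pair only changes the signs of two rows or two columns. Independent random swaps thus act as independent signs, and they do not alter the law of $\langle a,ga\rangle$.

In (a), given $g$, this produces a bilinear form in independent signs. Its squared coefficients sum to at most $4\sum a_{ir}^2(ga)_{ir}^2\le4\sum a_{ir}^4$. Two applications of Khintchine's inequality, together with Minkowski's inequality, give the result.

In (b), put $v_i=\|a_i\|^2$. Khintchine's inequality gives

$$\|a\|_{(d)}^2\le C\sqrt d\,\Big\|\sum_iv_iv_{g(i)}\Big\|_{L^{d/2}}^{1/2}.$$

A uniform permutation satisfies $j$ distinct prescribed assignments with probability at most $(e/L)^j$. Expand the $m$th power, and note that each successive assignment is either new or repeats an earlier one. This gives

$$\mathbb E\Big(\sum_iv_iv_{g(i)}\Big)^m\le\Big(e\|a\|^4/L+m\max_iv_i^2\Big)^m.$$

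Taking $m=d/2$ proves (b). ∎

**Lemma 3.** For any invariant space of tables with $K$ row groups, $K'$ column groups and at most $R$ columns,

$$(\operatorname{rank}\Pi)^{1/d}\le C\,\frac{(K+d)\min(R,K'+d)}{d}.$$

For the trivial group, $(\operatorname{rank}\Pi)^{1/d}\le e(1+\dim V/d)$.

*Proof.* There are at most $\{e(1+M/d)\}^d$ multisets of size $d$ from $M$ objects. This proves the second claim.

In the first claim, the rank is at most the number of orbits of multisets of $d$ cells. Every orbit has a representative that uses an initial segment of each row group, with at most $d$ rows in total. There are at most $\binom{K+d}{d}$ choices of these segments. One may then choose a multiset from at most $dR$ cells. Alternatively, one may choose initial segments of the column groups in at most $\binom{K'+d}{d}$ ways, and then a multiset from at most $d^2$ cells. ∎

**Lemma 4.** Under independence, the test (4) rejects with probability at most $e^{-2d}$. Under (C1), let $b=\mathbb EZ_1\ne0$. The test rejects with probability at least $3/4$ if

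$$\|b\|_{(d)}^2>C\sigma^2(\operatorname{rank}\Pi)^{1/(2d)}.$$

*Proof.* Before the Gaussian noise is added, each vector has covariance at most $\sigma^2\mathrm{Id}$. Let $U$ be the multilinear form in (4). Under independence, $\mathbb EU^2\le(2\sigma^2)^{2d}\operatorname{rank}\Pi$, and Chebyshev's inequality gives the level.

For the power, let $f$ be a linear functional with $f(b)\ne0$. Then

$$f(Z_j)/f(b)=1+\xi+\rho\zeta,$$

where $\rho>0$, $\mathbb E\xi^2\le\rho^2$, and $\zeta$ is standard normal and independent of $\xi$. For every real $y$,

$$\mathbb E|y+\rho\zeta|^{-1/2}\le C\max(|y|,\rho)^{-1/2}.$$

Also, $\Pr(|\xi|>1/2)\le\min(1,4\rho^2)$. These two bounds give $\mathbb E|f(Z_j)/f(b)|^{-1/2}\le C_1$ for an absolute constant $C_1$.

The form equals $\|b\|_{(d)}^{2d}$ when all its arguments are $b$. Replace the arguments by $Z_1,\dots,Z_{2d}$ one at a time. Each step multiplies the value by a ratio of the kind just considered, with $f$ determined by the earlier vectors. Therefore

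$$\mathbb E|U|^{-1/2}\le C_1^{2d}\|b\|_{(d)}^{-d}.$$

By Markov's inequality, $|U|\ge(2C_1)^{-4d}\|b\|_{(d)}^{2d}$ with probability at least $1-4^{-d}$. ∎

**Lemma 5.** Under independence, the test (5) rejects with probability at most $e^{-\tau}$. Let $x_\beta=\mathbb E\xi_\beta^{(1)}$, and let $\gamma_\beta$ be the sum of $\gamma$ over $\beta$. Under (C1), the test rejects with probability at least $3/4$ if

$$\sum_\beta c_\beta x_\beta^2>\frac C\Lambda\left\{\tau\max_\beta c_\beta x_\beta^2+\frac B{\bar\kappa}\Big(\tau\sum_\beta c_\beta^2\gamma_\beta^2\Big)^{1/2}\right\}.$$

*Proof.* Under independence, the $U_{\beta j}$ are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality.

In general, their sum has mean $\mu=\Lambda\sum c_\beta x_\beta^2$. Its variance is at most

$$v=\mathbb E\sum U_{\beta j}^2\le\Lambda\sum_\beta c_\beta^2\left(x_\beta^2+\frac{2B\gamma_\beta}{\Lambda\bar\kappa}\right)^2.$$

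For large $C$, the hypothesis gives $\mu^2\ge100\tau v$. Apply Chebyshev's inequality to the left side of (5) and Markov's inequality to the sum of squares. ∎

Write $\mathrm{Poi}(m;\lambda)=e^{-\lambda}\lambda^m/m!$. Lemmas 6 and 8 are stated for rows and hold equally for columns.

**Lemma 6.** (a) With high probability, the following statements hold.

- Rare categories have $\lambda_i\le\eta$, and frequent categories have $\lambda_i\ge\eta/40$.
- Every category has $\lambda_i\preceq$ its size, and every unit has $\hat w_I\preceq\nu q_I$.
- The total weight is at most $\ell\nu$, and the number of groups is $\preceq\nu^{1/3}$.

(b) For frequent $i$, draw $m_i\sim\mathrm{Bin}(\theta_i,1/2)$. Call it admissible if $m_i\le\max(3\theta_i/4,\ell^2)$. It is inadmissible with probability at most $e^{-\ell^2/8}$, and for every $m$,

$$\Pr(m_i=m,\ m_i\text{ admissible})\le(1+Ce^{-c\ell^2})\,\mathrm{Poi}(m;\lambda_i).$$

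*Proof.* (a) There are at most $\nu/\eta$ categories with $\lambda_i>\eta$, and each is declared rare with probability at most $e^{-\ell^2}$. A category whose first pilot count has mean $y<\ell^2/10$ is declared frequent with probability at most $y2^{-\ell^2}$. Summing these probabilities proves the first statement.

Chernoff bounds give the comparisons for frequent categories, and Markov's inequality handles the pools and the total weight.

Each $\theta_i$ is a multiple of $\Delta(\theta_i)$. There are $O(\ell\nu^{1/3})$ such integers up to $\nu^{2/3}$, and at most $\ell\nu^{1/3}$ categories have larger weight. This bounds the number of groups.

(b) The first claim is Hoeffding's inequality. For the second, condition on $M_i=M$ and write $\Delta=\Delta(M)$. The probability that $m_i=m$ is the $\mathrm{Bin}(M,1/4)$ probability of $m$, multiplied by

$$\frac{\Pr\{m+\mathrm{Bin}(M-m,1/3)\in\Delta\mathbb Z\}}{\Pr\{\mathrm{Bin}(M,1/2)\in\Delta\mathbb Z\}}.$$

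If $\Delta=1$, this ratio is 1. Otherwise $M/\Delta^2\ge\ell^2$, and admissibility implies $M-m\ge M/4$. Fourier inversion modulo $\Delta$ gives, for every residue $y$,

$$\left|\Delta\Pr\{\mathrm{Bin}(k,\rho)\equiv y\}-1\right|\le2\sum_{j\ge1}\exp\{-8k\rho(1-\rho)j^2/\Delta^2\}.$$

The ratio is therefore $1+O(e^{-c\ell^2})$. Average over $M\sim\mathrm{Poisson}(4\lambda_i)$. ∎

The next construction is used only in the proof. For each rare category, put $u_i=\lambda_i/\eta$ and independently draw $\theta_i\sim\mathrm{Poisson}(u_i)$. Define

$$w_{i1}=\frac{2\lambda_i}{1+u_i}\mathbf 1\{\theta_i\le1\},\qquad w_{ik}=2\eta k\,\mathbf 1\{\theta_i=k\}\quad(k\ge2).$$

Then

$$\mathbb Ew_{ik}=2\lambda_i\mathrm{Poi}(k-1;u_i),\qquad \mathbb E\sum_{k\ge2}w_{ik}^2\le8\lambda_i^2.\tag{6}$$

The *auxiliary table* has three kinds of rows.

- The frequent units keep their weights and groups.
- For $k\ge2$, the rare categories with $\theta_i=k$ form *rare group $k$*. Each has weight $2\eta k$.
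- Rare group 1 is a single merged row of weight $\sum_iw_{i1}$. On this row, $h$ is the $w_{i1}$-weighted average of the original rows.

The columns are constructed independently in the same way. Sparse blocks are defined as before, with the merged row and column counted as rare. With high probability, there are at most $\ell^2$ rare groups on each side, and the total weights are at most $\ell\nu$ and $\ell\nu'$. In particular, the numbers of rows and columns are $\preceq\nu$.

For a row of weight $w_i$ and a column of weight $w'_r$, put

$$a_{ir}=\sqrt{w_iw'_r/\nu'}\ h_{ir}.$$

**Lemma 7.** Suppose that $F$ is $(n,t)$-detectable and satisfies (C1). Then, with high probability, $\|a\|_{(d)}^2>d/40$ for some $d\in\{\tau,2\tau,4\tau,\dots\}$.

*Proof.* *Amplification.* From a Poisson sample of size $\nu$, take $250\Lambda$ batches of $n$ observations, and accept if there are too few. Apply the detecting test to each batch and take the majority. Since $4e^{-t}(1-e^{-t})\le e^{-t/15}$ for $t\ge1$, this gives a label-invariant test $\phi$ with level at most $e^{-2\tau}$ and power $1-o(1)$.

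*Rows.* Consider a Poisson table with the auxiliary rows and the original columns. Its means are $w_ip_r(1+h_{ir})$ under the alternative and $w_ip_r$ under the null. For each row, choose an integer $m$ with the following law:

- $\mathrm{Bin}(\theta_i,1/2)$ for a frequent row;
- $\mathrm{Bin}(k,\eta)$ for a row in rare group $k\ge2$;
- the law of a sum of independent Bernoulli($w_{i1}/2$) variables for the merged row.

Bernoulli($y$) is stochastically smaller than Poisson($2y$) for $y\le1/2$. Thus $m$ can be coupled to be at most the row total, by a rule that depends only on the group.

Keep $m$ randomly chosen observations from each row. Give every observation kept from the merged row its own new label. Accept if a frequent row has inadmissible $m$, or if the preceding high-probability events for rows fail. Otherwise apply $\phi$. The resulting test is invariant under permutations within row groups and under all column permutations.

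Now compare its input to $\phi$ with a true Poisson sample. In a true sample, the count of a rare category can be generated as $\mathrm{Bin}(\theta_i,\eta)$. Given $\theta_i\le1$, this count is Bernoulli($w_{i1}/2$). The rare counts are therefore reproduced exactly, up to relabeling.

By Lemma 6(b), the joint law of the admissible frequent counts has mass $1-o(1)$ and is at most $1+o(1)$ times the true law. Under the null, all responses are independent with law $p$. Hence the expected level of the new test is at most $2e^{-2\tau}$.

Under the alternative there is one further discrepancy: the responses from the merged row are drawn from an averaged law. Barbour [16] proved the following. Suppose that independent random vectors equal the $r$th coordinate vector with probability $\pi_{ir}$, and are zero otherwise. Put $m_r=\sum_i\pi_{ir}$. Then the total variation distance between their sum and a vector of independent Poisson($m_r$) variables is at most

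$$\Big\{\tfrac12+\log^+\Big(2\sum_rm_r\Big)\Big\}\sum_{i,r}\frac{\pi_{ir}^2}{m_r}.$$

Here $\pi_{ir}=\tfrac12w_{i1}p_r(1+h_{ir})\le\eta Bp_r$, so the bound is at most $C\ell B\eta=o(1)$. The same bound applies to the total count, and therefore also to the sample drawn from the averaged law. The expected power of the new test is thus $1-o(1)$.

*Columns.* Append one more row, which forms its own group and is ignored by the test. Give it

$$w_0=\nu'-\sum_iw_i,\qquad h_{0r}=-\frac1{w_0}\sum_iw_ih_{ir}.$$

Since $w_0\ge B\sum_iw_i$, we have $|h_{0r}|\le1$. The enlarged table satisfies (C1), and its column sums are exactly $\nu'p_r$. Its null table is the independent table with the same margins.

The row argument therefore applies to its columns, and it preserves invariance within the row groups. The outcome is a $G$-invariant test for the auxiliary table with the appended row. The null means of this table are $w_iw'_r/\nu'$. The expected level is at most $4e^{-2\tau}$, and the expected power is $1-o(1)$.

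With high probability, the conditional level is at most $e^{-\tau}/5$ and the conditional power is at least $1/2$. By Lemma 1(b), the enlarged array has squared orbit norm greater than $d/20$ for some $d$ in the stated set. Its appended row is $-\sum_i\sqrt{w_i/w_0}\,a_i$. Appending this row commutes with $G$ and has operator norm at most $\sqrt2$. Lemma 1(a) completes the proof. ∎

**Lemma 8.** Condition on the division into frequent and rare categories, and assume that every rare category has $\lambda_i\le\eta$. Fix $k\le\ell^2$. Let $W_k=\sum_iw_{ik}$, and let $\hat w_k$ be the weight of pool $k$. Each statement below holds with probability at least $1-e^{-c\ell^2}$.

(a) $W_k\preceq1+\hat w_k$.

(b) Fix numbers $|f_i|\le B$. Let $\bar f$ be their $w_{ik}$-weighted average and $\hat f$ their $\lambda_i$-weighted average over pool $k$, with empty averages set to zero. Then $W_k(\bar f-\hat f)^2\preceq1$.

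(c) Fix numbers $0\le\chi_i\preceq1$, and let $k\ge2$. Then each of

$$1+\sum_{i\in\text{rare group }k}\chi_i\qquad\text{and}\qquad1+\sum_{i\in\text{pool }k-1}\lambda_i^2\chi_i$$

is $\preceq$ the other.

*Proof.* Put $V_k=\sum_i\lambda_i\mathrm{Poi}(k-1;u_i)$, where the sum is over rare categories. If $V_k\le\ell^3$, then $W_k\preceq1$ by a Chernoff bound, and (a) and (b) follow.

Otherwise, $W_k$, $\hat w_k$ and the total of $\lambda_i$ over pool $k$ are all within constant factors of $V_k$. By (6) and Bernstein's inequality, both averages differ by $\preceq V_k^{-1/2}$ from

$$V_k^{-1}\sum_i\lambda_i\mathrm{Poi}(k-1;u_i)f_i.$$

This proves (a) and (b).

For (c), use the identity $\lambda_i^2\mathrm{Poi}(k-2;u_i)=\eta^2k(k-1)\mathrm{Poi}(k;u_i)$, and apply Chernoff bounds to the two sums. ∎

**Theorem 3.1 proof:**

*Sample size and level.* The procedure uses at most $\ell^2\Lambda^4\nu\bar\kappa$ observations. Since $\bar\kappa\le C\sqrt\Lambda\,\kappa$, this is at most $n\kappa(B\log n)^C$ once $C_0$ is fixed.

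Suppose first that the rounds have no stopping rule. Conditionally on the pilot samples, every test has level at most $e^{-\tau}$ by Lemmas 4 and 5. There are at most $\ell^5$ tests, so the overall level is at most $\ell^5e^{-\tau}\le n^{-10t}$. Stopping can only reduce the level. This proves (a).

*Reduction of the power statement.* By Lemma 6, every unit has $\Lambda\nu q_I/\hat w_I\ge\ell^2$ with high probability, provided that $C_0$ is large. On this event, a stream twice as long as the samples to be reweighted supplies enough gaps with high probability. A round then uses $\preceq\Lambda^3\nu\bar\kappa$ observations and does not stop. Also, $\epsilon\ge1-2e^{-\ell^2}$. Replacing $\epsilon$ by 1 changes the normalized mean vectors in Tests A and C by $o(1)$ in Euclidean norm, which is absorbed in the bounds below.

It suffices to show that, with high probability over the pilots, at least one test satisfies its power condition in Lemma 4 or 5. Each round then rejects with probability at least $1/2$, and all rounds miss with probability at most $2^{-\ell^2}\le n^{-10}$.

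Suppose that no power condition holds. Let $\mathsf A$ average the rows of the auxiliary table within each rare group, and let $\mathsf A'$ do the same for columns. The projections $\mathsf A$, $\mathsf A'$ and $\mathsf S$ commute with each other and with $G$. Decompose

$$a=\mathsf Sa+(1-\mathsf S)\mathsf A\mathsf A'a+(1-\mathsf S)(1-\mathsf A)a+\mathsf A(1-\mathsf S)(1-\mathsf A')a.\tag{7}$$

Outside an event of probability $o(1)$, each term will be shown to have orbit norm $o(\sqrt d)$, uniformly over $d\in\{\tau,2\tau,4\tau,\dots\}$. This contradicts Lemma 7. Recall that $d\ge\tau\ge\Lambda$ and $\tau\le\nu$.

*The first term.* Consider the original sparse cells, for which $\gamma=\nu q_ip_r$.

In Case I, Lemma 6 gives $\gamma\preceq(\nu\tau)^{-1/2}$, so $\sum\gamma^2\preceq\sqrt{\nu/\tau}$. In Case II, it gives $\gamma\preceq q_i\preceq1/\tau$, so $\sum\gamma^2\preceq R/\tau$. In both cases,

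$$\tau\max\gamma^2\preceq1,\qquad\tau\sum\gamma^2\preceq\bar\kappa^2.$$

Because the power condition for Test B fails, $\sum(\gamma h)^2\preceq1/\Lambda$.

The projection $\mathsf S$ vanishes on the merged row and the merged column. Let $\sum'$ denote summation over the other sparse cells of the auxiliary table. Lemma 6, the second bound in (6), and Markov's inequality give, with high probability,

$${\sum}'a_{ir}^4\le B^2{\sum}'(w_iw'_rh_{ir}/\nu')^2\preceq\sum(\gamma h)^2\preceq1/\Lambda.$$

Centering rows and columns increases the entrywise fourth-power norm by a factor of at most 4. Lemma 2(a) now gives

$$\|\mathsf Sa\|_{(d)}^2\preceq d/\sqrt\Lambda.\tag{8}$$

*The second term.* On the working table, put $b=(1-\mathsf S)(\sqrt\gamma\,h)$. For $\tau\le d\le\sqrt{\nu\tau}$, Lemmas 3 and 6 give

$$(\operatorname{rank}\Pi)^{1/d}\preceq\frac{(\nu^{1/3}+d)\min(R,\nu^{1/3}+d)}{d}\le4\bar\kappa^2.$$

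The last inequality uses the first term of (1) when $d\le\nu^{1/3}$, and the second term otherwise. Because the power conditions for Test A fail, $\|b\|_{(d)}^2\preceq d/\Lambda$ in this range.

For larger $d$, we first check that $\dim V\preceq\nu\bar\kappa^2$. In Case II, the whole table has $\preceq\nu R$ cells. In Case I, the products of the sizes sum to $\preceq\nu^2$, so there are $\preceq\nu\sqrt{\nu\tau}$ cells that are not sparse. Each sparse block contributes at most its number of rows plus its number of columns, for a total of $\preceq\nu^{4/3}$.

Test A with the trivial group therefore gives

$$\|b\|^2\preceq\frac{\tau+\sqrt{\tau\dim V}}{\Lambda\bar\kappa}\preceq\frac{\sqrt{\nu\tau}}{\Lambda}.$$

Thus $\|b\|_{(d)}^2\preceq d/\Lambda$ for $d>\sqrt{\nu\tau}$ as well.

Now merge the identical rows and columns of $\mathsf A\mathsf A'a$ within each rare group, rescaling to preserve the norm. Rare group $k$ becomes one row of weight $W_k$. Replace the averages over rare groups by the averages over pools, first for rows and then for columns. The row and column randomizations are independent, so Lemma 8(b) applies simultaneously to all entries. The total squared Euclidean error is $\preceq1$.

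By Lemma 8(a), pools of weight zero also contribute $\preceq1$. The remaining table differs from $\sqrt\gamma\,h$ only by scaling factors that are $\preceq1$ and constant on blocks. Lemma 1(a) gives

$$\|(1-\mathsf S)\mathsf A\mathsf A'a\|_{(d)}^2\preceq1+\|b\|_{(d)}^2\preceq d/\Lambda.\tag{9}$$

*The last two terms.* Fix a rare row group $k\ge2$ with $L\ge1$ members. Let $\check a$ be the restriction of $a$ to this group, with the columns averaged within each sparse block. On this group, the third term of (7) is $\check a$ with its mean row subtracted.

Let $H$ be the number of column parts in Test C. Let $\hat h_{iJ}$ be the weighted average of $h$ over the units of part $J$, and put

$$\chi_i=\sum_J\frac{\hat W_J}{\nu'}\hat h_{iJ}^2\preceq1.$$

Apply Lemma 8(a) and (b) to the columns, and Lemma 8(c) to the rows. This gives

$$\|\check a\|^2\preceq1+\sum_{i\in\text{pool }k-1}\lambda_i^2\chi_i,\qquad\sum_{i\in\text{pool }k-1}\lambda_i^2\preceq1+L.$$

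The sum involving $\chi_i$ is the quantity $\sum c_\beta x_\beta^2$ for Test C on pool $k-1$. In that test, $c_\beta\gamma_\beta=\lambda_i$ and $c_\beta x_\beta^2\preceq1$. Since its power condition fails,

$$\|\check a\|^2\preceq\frac1\Lambda\left\{\tau+\frac{\sqrt{\tau HL}}{\bar\kappa}\right\}.\tag{10}$$

The same bound holds for a rare column group, with $H$ the number of row parts. In every case, (10) implies

$$\|\check a\|^2\preceq\big(\tau+\sqrt{\tau L}\big)/\Lambda.$$

The cases are as follows.

- In Case I, $H\preceq\sqrt{\nu\tau}\le\bar\kappa^2$ on either side.
- For rare rows in Case II, $H\le R\le\bar\kappa^2$.
- For rare columns in Case II, $H\preceq\tau+\nu^{1/3}$ and $L\le R\le\bar\kappa^2$. The summand $\tau$ contributes $\preceq\tau$ to the braces in (10). So does the summand $\nu^{1/3}$ when $R\le\nu^{1/3}$, because then $\bar\kappa^2\ge\nu^{1/3}R/\tau$. When $R>\nu^{1/3}$, we have $\nu^{1/3}\le\bar\kappa^2$.

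Every row in a rare group $k\ge2$ has squared norm at most $2\eta kB^2\ell\le2\eta\ell^5$, and the same holds for columns. Use the Euclidean norm if $L\le\tau$, and Lemma 2(b) otherwise. The contribution of one rare group then has squared orbit norm at most

$$\ell^Cd/\Lambda+Cd\eta\ell^5.$$

There are at most $2\ell^2$ rare groups, and $\mathsf A$ does not increase the orbit norm. Combining this with (8) and (9) yields

$$\|a\|_{(d)}\le\left(\ell^C\Lambda^{-1/4}+C\ell^{-3/2}\right)\sqrt d.$$

For sufficiently large $C_0$, the right side is $o(\sqrt d)$. This is the required contradiction. ∎

**Theorem 3.2 proof:**

Two families are constructed, one for each term of (1). The family corresponding to the larger term proves the theorem. Both use an $L\times r$ table, with $L$ and $r$ even, and laws of the form

$$F=F_0+\frac{\varepsilon z}{Lr}.$$

The array $z$ is divided into $2\times2$ tiles, each equal to zero or to

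$$\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Thus $F$ and $F_0$ have the same marginals.

*The detecting statistic.* Assign the observed categories and classes to rows and columns of $z$, using only the marginal counts. Unassigned categories receive a zero row. Put

$$T=\sum_{j=1}^nz(X_j,Y_j)-\frac1n\sum_{j,j'}z(X_j,Y_{j'}),$$

where $j$ now indexes observations. Suppose that at most $n_1$ observations are assigned to nonzero rows. Under any independent law, the responses are uniformly permuted given the margins, and $T$ has conditional mean zero. Exposing the responses of those $n_1$ observations gives martingale differences bounded by 4. Hence

$$\Pr(T\ge y)\le\exp\{-y^2/(32n_1)\}.\tag{11}$$

Let $\omega$ be the total probability of the nonzero rows. Under $F$ and the correct assignment,

$$\mathbb ET=(n-1)\frac{\varepsilon\|z\|^2}{Lr},\qquad\operatorname{Var}T\le Cn\omega.\tag{12}$$

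The variance bound follows from the Efron-Stein inequality. Replacing one observation changes $T$ by $O(1)$ if its old or new row is nonzero. Otherwise it changes $T$ by at most twice the observed fraction of nonzero rows.

*The mixture bound.* Let $\mathcal M$ be the second moment under $F_0^N$ of the likelihood ratio of a mixture of the laws $F^N$. If a test has level $e^{-t}$ and power at least $2/3$ at every $F$, then

$$\mathcal M\ge\tfrac49e^t\ge e^{t/6}.\tag{13}$$

For independent arrays $z,z'$ drawn from the mixing law,

$$\mathcal M\le\mathbb E\exp\Big\{\frac{N\varepsilon^2}{L^2r^2}\sum_{i,j}\frac{z_{ij}z'_{ij}}{q_ip_j}\Big\}.\tag{14}$$

*The first family.* Let $L=2\lfloor n^{1/3}/\log n\rfloor$, and let $r$ be the largest even integer not exceeding $\min(R,L)$. Take $q_i\propto L+i$ and $p_j\propto r+j$. Give all tiles independent signs, and put $\varepsilon=C\sqrt{t/n}$. Since $q_ip_j\ge1/(4Lr)$ and $\varepsilon=o(1)$, every $F$ is a law satisfying (C1) with $B=2$.

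Consecutive expected row counts differ by at least $cn/L^2$, and their variances are $O(n/L)$. Since $n/L^3\ge(\log n)^3/8$, sorting by frequency identifies all categories with probability $1-o(1)$. The same holds for the classes.

Accept if there are ties or if the numbers of observed labels differ from $L$ and $r$. Otherwise, use the sorted assignment and reject when $T\ge\sqrt{32nt}$. This test is label-invariant. By (11) and (12), it proves (a) when the constant in $\varepsilon$ is large enough.

Each of the $Lr/4$ tiles contributes an independent sign to the exponent in (14), with coefficient at most $16N\varepsilon^2/(Lr)$. Therefore $\mathcal M\le\exp\{32N^2\varepsilon^4/(Lr)\}$. By (13), a successful test requires

$$N\ge cn\sqrt{Lr/t}\ge\frac{cn}{\log n}\left\{\frac{n^{1/3}\min(R,n^{1/3})}{t}\right\}^{1/2}.\tag{15}$$

*The second family.* Let $L=2\lfloor n/\log^2n\rfloor$ and $m=\lceil\sqrt{Lt}\rceil$. By (C2), $t\le m\le L/2$. Let $r$ be the largest even integer not exceeding $\min(R,m)$. Take uniform marginals and $\varepsilon=1$. Choose $m$ of the $L/2$ pairs of rows uniformly at random. Give their tiles independent signs, and set all other tiles to zero.

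Here $\omega=2m/L$ and $n\omega\ge m\log^2n$. Consider all assignments of $2m$ observed categories to the nonzero rows, and of the observed classes to the $r$ columns, subject to $n_1\le2n\omega$. Accept if the number of observed classes is not $r$. There are at most $n^{3m}$ assignments. Reject if one of them gives

$$T\ge\{64n\omega(3m\log n+t)\}^{1/2}.$$

This test is label-invariant, and (11) shows that it has level $e^{-t}$ under every independent law. Under $F$, the correct assignment is among those considered with probability $1-o(1)$. The threshold is $o(n\omega)$, so (12) gives power $1-o(1)$. This proves (a).

Let $J$ be the number of pairs of rows chosen by both $z$ and $z'$. It is hypergeometric, with mean $2m^2/L\le8t$. Averaging over the signs in (14) gives

$$\mathcal M\le\mathbb Ee^{yJ},\qquad y=\frac{4N^2}{L^2r}.$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [17]. Hence $\mathcal M\le\exp\{8t(e^y-1)\}$. By (13), a successful test requires $y\ge c$, so

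$$N\ge cL\sqrt r\ge\frac{cn}{\log^{5/2}n}\left\{\min\left(R,\sqrt{nt}\right)\right\}^{1/2}.\tag{16}$$

For large $n$, (15) and (16) prove (b). ∎

**Theorem 3.3 proof:**

(a) Since $P=se^t\le ne^t$, Theorem 3.1(a) bounds the probability of retaining any unimportant covariate by $Pn^{-10t}\le n^{-8}$. Theorem 3.1(b) bounds the probability of missing a member of $D_n$ by $|D_n|n^{-10}$.

(b) Take the family of Theorem 3.2. Given a sample of $(X,Y)$, place $X$ at a uniformly random position among $P-1$ simulated independent covariates of law $q$. Apply the screening rule, and reject if $X$ is retained. Under $F_0$, the position is independent of the resulting data, so this test has level at most $s/P=e^{-t}$. By Theorem 3.2, its power is less than $2/3$ at some $F\in\mathcal F$. For this $F$ and some position, the rule misses the important covariate with probability greater than $1/3$. ∎
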